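# A Sharp Reduction from Random-Valued Impulsive Noise Removal to Inpainting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Salt-and-pepper noise shows where it has struck, so removing it is an inpainting problem. Random-valued impulsive noise hides its locations. We determine the cost of this difference without assuming any image model. Suppose that pixels are corrupted independently at a known level $\rho$, by values that are not concentrated on short intervals. We show that any inpainting rule which is accurate at a missing rate $\rho'>\rho$ can be turned into a denoiser for level $\rho$. With finitely many gray values, the guarantee holds image by image. For every distribution of images in $[0,1]^n$ and independent noise of bounded density, the optimal mean squared errors of denoising and inpainting satisfy
$$M_{\rm rv}\le C\,M_{\rm in}^{\gamma}\log^4(1/M_{\rm in}),\qquad \gamma=\min\Big\{\frac13,\ \frac{\rho'-\rho}{2-\rho-\rho'}\Big\}.$$
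The constant does not depend on $n$, and the exponent is the best possible. For every stationary image and independent non-atomic noise, exact denoising and exact inpainting have the same critical level. For centered Gaussian textures with bounded spectral density, this level is one minus the asymptotic sparsity of the best data-driven tight frame. The results are information-theoretic: the denoisers are not computationally efficient.

*Mathematics subject classification:* 68U10, 94A08, 94A15.

*Key words:* Impulsive noise, Inpainting, Data-driven tight frame, Conditional entropy, Critical noise level.

## 1. Introduction

Restoration methods rest on a model of the image, and sparsity in a tight frame is among the most successful models. Cai et al. [3] proposed to learn the frame from the image being restored. Chen and Wu [6] carried this idea over to impulsive noise through an $L_1$ fidelity term, and proved that their iteration converges to a stationary point. They applied one model to both salt-and-pepper and random-valued noise, and found that the benefit of learning fades as the noise level rises. This raises a basic question: given what an image model can predict, how much impulsive noise can be removed with it?

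For salt-and-pepper noise this is a question about inpainting. If the clean image avoids the two extreme gray values, the damaged pixels are known. For random-valued noise they must also be found, and two-phase methods [4, 5] spend their first phase on this task. The difficulty is circular, since a pixel is tested by predicting it from other pixels that are equally suspect. Against worst-case noise the loss is real: one error costs as much as two missing pixels.

Earlier theory treats particular models. Studer et al. [20] give coherence conditions for sparse signals with known and with unknown noise support. Wright and Ma [24] correct dense errors for a class of random dictionaries. Wu and Verdú [25] and Stotz et al. [19] reach dimension-counting limits for almost every measurement matrix.

The closest general results come from coding theory. Rudra and Uurtamo [18] show that a code over a large alphabet corrects random-valued errors almost up to its minimum distance. Pernice, Sprumont and Wootters [17] derive the correction of random errors from optimal worst-case list decoding. Hązła, Samorodnitsky and Sberlo [9] pass from random erasures to random errors, at a lower rate, for binary linear codes. These results use worst-case separation or linearity. Image models generally have neither property, and they predict pixels only approximately.

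In this paper we assume only that some inpainting rule works for randomly missing pixels. The impulses occur independently at a known level $\rho$. We prove the following.

1. An inpainting rule for level $\rho'>\rho$ yields a denoiser for level $\rho$, provided the noise values are spread out. The denoiser nearly matches the rule's loss on missing pixels, up to an explicit remainder (Theorem 4.1). With finitely many gray values, one denoiser does this for every image and every such noise law (Theorem 4.2). The rule may itself learn a frame from its input.
2. For images in $[0,1]^n$ and independent noise of bounded density, the two optimal mean squared errors obey the power law in the abstract (Theorem 4.3). Its exponent is optimal for every $0<\rho<\rho'<1$ (Theorem 5.1).
3. For stationary images and independent non-atomic noise, the two problems have the same critical level for exact recovery (Theorem 5.2). We compute this level for Gaussian textures with bounded spectral density (Theorem 5.3).

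The proof passes from inpainting to denoising one pixel at a time and follows the entropy of the unknown locations. It borrows the coordinatewise comparison of channels from Körner and Marton [11], the differentiation of entropy from EXIT analysis [1], and the use of a small random set of extra observations from Montanari [15]. The main new step is Lemma 4.1. It shows that the uncertainty about whether a pixel is clean is paid for by what its value reveals about the other locations.

Section 2 recalls the background, Section 3 describes the reduction, and Section 4 bounds its error. Section 5 treats extremal examples and stationary images. Section 6 concludes, and an appendix supplies an auxiliary sampling lemma.

## 2. A Brief Review of Data-driven Tight Frames and Conditional Entropy

In patch form, the model of [3] chooses an orthogonal matrix $D$ and sparse coefficients for the $m\times m$ patches of an image. Let $u$ be a stationary random field on $\mathbb Z^2$, and let $u_m\in\mathbb R^{m^2}$ be one patch. We measure the asymptotic sparsity of the best data-driven tight frame by
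$$\operatorname{sp}(u)=\lim_{\lambda\downarrow0}\lim_{m\to\infty}\frac1{\lambda m^2}\min_{D^{\rm T}D=I}\mathbb E\min_c\big(\|c-D^{\rm T}u_m\|_2^2+\lambda\|c\|_0\big), \tag{2.1}$$
when the limits exist.

We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, with natural logarithms; see [7]. For probability measures $P,Q$ and a bounded function $\varphi$,
$$\mathrm{KL}(P\|Q)\ge \mathbb E_P\varphi-\log\mathbb E_Qe^\varphi. \tag{2.2}$$
For a binary variable $b$, an observation $O$ and any conditional probabilities $Q(\cdot\mid O)$,
$$H(b\mid O)\le-\mathbb E\log Q(b\mid O). \tag{2.3}$$
Finally, for a function $0\le\ell\le1$ and $0<\theta\le1$,
$$\mathbb E_Q\ell\le(1+\theta)\mathbb E_P\ell+\frac2\theta\mathrm{KL}(P\|Q). \tag{2.4}$$
Indeed, $(\mathbb E_Q\ell)^{1/2}\le(\mathbb E_P\ell)^{1/2}+\|\sqrt P-\sqrt Q\|_2$ by the triangle inequality, and $\|\sqrt P-\sqrt Q\|_2^2\le\mathrm{KL}(P\|Q)$.

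## 3. The Proposed Reduction and Algorithm

### 3.1. The two problems

Fix $0<\rho<\rho'<1$ and put
$$p=1-\rho,\qquad p'=1-\rho',\qquad \beta=\min\Big\{1,\frac{p-p'}{p'}\Big\}.$$
Let $\mathcal X\subset\mathbb R$ be a Borel set of gray values. The image $X$ and the noise values $\xi$ are random vectors in $\mathcal X^n$. The labels $b_1,\dots,b_n$ are independent Bernoulli$(p)$ variables, independent of $(X,\xi)$. The noisy image is
$$g_i=\begin{cases}X_i,&b_i=1,\\ \xi_i,&b_i=0.\end{cases}$$

Fix a tolerance $\Delta\ge0$ and a number $0<w\le1/2$, and write $L=\log(1/w)$. Our assumption on the noise values is the following.

**(S)** For each $i$, the conditional law of $\xi_i$ given $X$ and $(\xi_j)_{j\ne i}$ assigns mass at most $w$ to every closed interval of length $4\Delta$.

Independent uniform noise on $[0,1]$ satisfies (S) with $w=4\Delta$. The condition also allows noise values that depend on the image and on one another.

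An *inpainting rule* $\Phi$ is a family of Borel maps $\Phi_i(S,x_S)\in\mathcal X$ that predict a pixel $i\notin S$ from the values on $S$. Let $S_i$ contain each pixel other than $i$ independently with probability $p'$. For a Borel loss $\ell:\mathcal X^2\to[0,1]$ and an image $x$, define
$$R_\Phi(x)=\frac1n\sum_i\mathbb E\,\ell\big(x_i,\Phi_i(S_i,x_{S_i})\big),\qquad t_\Phi(x)=\frac1n\sum_i\mathbb P\big(|x_i-\Phi_i(S_i,x_{S_i})|>\Delta\big).$$
These are the loss and the failure rate at a missing pixel.

A *denoiser* $\Psi$ is a randomized function of $g$ with values in $\mathcal X^n$. Its risk is
$$R_\Psi=\frac1n\sum_i\mathbb E\,\ell(X_i,\Psi_i(g)).$$

### 3.2. A mixed observation and a sampling algorithm

Let $a,s\ge0$ with $a+s\le1$. Assign types to the pixels independently of one another and of everything else:

- with probability $a$, pixel $j$ is *trusted* and we see $X_j$;
- with probability $s$, it is *suspect* and we see $g_j$;
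- otherwise it is *absent*.

Let $O$ consist of all types and all values seen. Let $B$ consist of the labels of the suspect pixels. Write $O^i,B^i$ for the same data with pixel $i$ left out. Define
$$F(a,s)=\frac1nH(B\mid O),\qquad J_i=I(X_i;B^i\mid O^i),\qquad H_i=H(b_i\mid g_i,O^i),$$
and let $\bar J,\bar H$ be the averages of $J_i,H_i$ over $i$. All these quantities are finite, since $B$ takes finitely many values. Note that
$$F(p',0)=0,\qquad F(0,1)=\frac1nH(b\mid g).$$

**Proposition 3.1.** *The function $F$ is a polynomial in $(a,s)$, and*
$$\partial_aF=-\bar J,\qquad \partial_sF\le\bar H-p\bar J.$$

*Proof.* The entropy $H(B\mid O)$ is an average over the $3^n$ type patterns, so it is a polynomial. Its derivative in $a$ is the sum over $i$ of the change caused by making pixel $i$ trusted rather than absent. The same holds for $s$, with suspect in place of trusted.

When pixel $i$ is absent, the entropy is $H(B^i\mid O^i)$. When it is trusted, the entropy is $H(B^i\mid O^i)-J_i$. When it is suspect, the chain rule and the independence of $b_i$ give
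$$\begin{aligned}H(b_i,B^i\mid g_i,O^i)&=H_i+pH(B^i\mid O^i,X_i)+\rho H(B^i\mid O^i,\xi_i)\\&\le H_i+H(B^i\mid O^i)-pJ_i.\end{aligned}$$
Summing the differences proves the claim. $\square$

Suppose now that $a+ps\ge p'$. From $(O^i,B^i)$ one knows the true values on a random set of density $a+ps$, and this set is independent of $X$. Thin it independently to density $p'$, apply $\Phi_i$, and call the result $\hat X_i$. This *oracle prediction* has the same joint law with $X$ as $\Phi_i(S_i,X_{S_i})$.

Let the *blind prediction* $\tilde X_i$ be drawn, with fresh randomness, from the conditional law of $\hat X_i$ given $O^i$. Denote the laws of $(O^i,X_i,\hat X_i)$ and $(O^i,X_i,\tilde X_i)$ by $P_i$ and $Q_i$. By data processing,
$$\mathrm{KL}(P_i\|Q_i)=I(X_i;\hat X_i\mid O^i)\le J_i. \tag{3.1}$$
For $a=0$ the blind prediction uses only $g$, as follows.

---

**Algorithm 3.1.** Denoising by sampling the locations

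Input: $g$, the law of $(X,\xi)$, a rule $\Phi$, and $s\in[p'/p,1]$.

1. Keep each pixel independently with probability $s$.
2. For each $i$, draw labels for the kept pixels other than $i$ from their conditional law given the values of $g$ at those pixels.
3. Retain each pixel labelled clean with probability $p'/(ps)$. With $S$ the resulting set, output $\Psi_i(g)=\Phi_i(S,g_S)$.

---

## 4. Error Analysis

We first bound $H_i$ in terms of $J_i$, and then integrate Proposition 3.1 along a path from $(p',0)$ to $(0,1)$. Put $t_i=\mathbb P(|\hat X_i-X_i|>\Delta)$. The average of the $t_i$ is $t=\mathbb E\,t_\Phi(X)$.

**Lemma 4.1.** *Assume (S), $L\ge2$ and $a+ps\ge p'$. For $0<\alpha\le1/2$,*
$$H_i\le\Big(p\alpha+\frac1L\Big)(J_i+2Lt_i)+2L^3w^{\alpha/(1-\alpha)}.$$

*Proof.* Define
$$k(y,z)=w^2+(1-w^2)\mathbf 1\{|y-z|\le\Delta\},\qquad \bar k(y)=\mathbb E[k(y,\tilde X_i)\mid O^i],$$
and put $A=-\mathbb E\log\bar k(X_i)\ge0$.

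As in the variational bound of [2], apply (2.2) to $P_i,Q_i$ with $\varphi=\log(k(y,z)/\bar k(y))$. Since $\tilde X_i$ and $X_i$ are independent given $O^i$, we have $\mathbb E_{Q_i}e^\varphi=1$. Also $\mathbb E_{P_i}\log k=-2Lt_i$. Hence (3.1) gives
$$A\le J_i+2Lt_i. \tag{4.1}$$
From $-\log\bar k\ge1-\bar k$ we also obtain
$$\mathbb P(|\tilde X_i-X_i|>\Delta)\le\frac A{1-w^2}\le2A. \tag{4.2}$$

Next we use (2.3), assigning probability $(1-w)\bar k(g_i)^\alpha$ to the event $b_i=1$. We have $-\log(1-w)\le2w$. By convexity, $-\log(1-(1-w)z)\le Lz$ for $z\in[0,1]$. Therefore
$$H_i\le p\alpha A+2w+L\,\mathbb E\,\bar k(\xi_i)^\alpha. \tag{4.3}$$

To bound the last term, let $G$ be the event $|\xi_i-X_i|>2\Delta$. By (S), $\mathbb P(G^c)\le w$. On $G$, the inequality $|\xi_i-\tilde X_i|\le\Delta$ forces $|\tilde X_i-X_i|>\Delta$. Moreover, $\tilde X_i$ is a function of $X$, $(\xi_j)_{j\ne i}$ and variables independent of $(X,\xi)$. Thus (S) and (4.2) give
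$$\mathbb P\big(G,\ |\xi_i-\tilde X_i|\le\Delta\big)\le w\,\mathbb P(|\tilde X_i-X_i|>\Delta)\le2wA.$$
Consequently $\mathbb E[\mathbf 1_G\bar k(\xi_i)]\le w^2+2wA$. Since $\bar k\le 1$, Jensen's inequality and the subadditivity of $z^\alpha$ yield
$$\mathbb E\,\bar k(\xi_i)^\alpha\le w+w^{2\alpha}+(2wA)^\alpha.$$
The weighted arithmetic–geometric mean inequality gives
$$(2wA)^\alpha=\Big(\frac{2A}{L^2}\Big)^\alpha\Big((wL^2)^{\alpha/(1-\alpha)}\Big)^{1-\alpha}\le\frac A{L^2}+L^2w^{\alpha/(1-\alpha)}.$$
Insert these bounds in (4.3), and use $w\le w^{2\alpha}\le w^{\alpha/(1-\alpha)}$ and $2+2L\le L^3$. We obtain
$$H_i\le(p\alpha+1/L)A+2L^3w^{\alpha/(1-\alpha)}.$$
The lemma follows from (4.1). $\square$

Set $\alpha_0=\beta/(1+\beta)=\min\{1/2,(p-p')/p\}$.

**Lemma 4.2.** *Assume (S) and $L>3/(p\alpha_0)$. Put*
$$s_1=1-1/L,\qquad \eta=2Lt+2e^{12/p}L^3w^\beta.$$
*Then $ps_1\ge p'$, and*
$$F(0,1)+p'\int_{s_1}^1\bar J(0,s)\,ds\le\eta.$$

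*Proof.* Take $\alpha=\alpha_0-3/(pL)>0$. Since $L>6$, we have $p'/s_1\le p'+2/L$. Thus
$$0<p\alpha+\frac1L\le p-p'-\frac2L\le p-\frac{p'}{s_1}\le1,$$
and in particular $ps_1\ge p'$. The derivative of $z/(1-z)$ is at most $4$ on $[0,1/2]$, so $w^{\alpha/(1-\alpha)}\le e^{12/p}w^\beta$. Averaging Lemma 4.1 over $i$ gives
$$\bar H\le(p-p'/s_1)\bar J+\eta\qquad\text{whenever }a+ps\ge p'. \tag{4.4}$$

First follow the segment $(a,s)=(p'(1-\tau),s_1\tau)$, $0\le\tau\le1$, on which $a+ps\ge p'$. By Proposition 3.1 and (4.4),
$$\frac{dF}{d\tau}\le p'\bar J+s_1(\bar H-p\bar J)\le s_1\eta.$$
Since $F(p',0)=0$, it follows that $F(0,s_1)\le s_1\eta$.

Then follow the segment $a=0$, $s_1\le s\le1$. On it,
$$\partial_sF\le\bar H-p\bar J\le\eta-p'\bar J.$$
Integration completes the proof. $\square$

We can now prove the main result.

**Theorem 4.1.** *There is a constant $C=C(\rho,\rho')$ with the following property. For every $n$, every law of $(X,\xi)$ satisfying (S), and every inpainting rule $\Phi$,*
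$$\frac1nH(b\mid g)\le C\big(L\,\mathbb E\,t_\Phi(X)+L^3w^\beta\big).$$
*Moreover, there is a denoiser $\Psi$ such that, for every loss $\ell$ and every $0<\theta\le1$,*
$$R_\Psi\le(1+\theta)\,\mathbb ER_\Phi(X)+\frac C\theta\big(L^2\,\mathbb E\,t_\Phi(X)+L^4w^\beta\big). \tag{4.5}$$

*Proof.* If $L\le3/(p\alpha_0)$, then $w$ is bounded below and $L\ge\log2$, so both claims hold for large $C$.

Otherwise Lemma 4.2 gives the first claim. It also gives an $s\in[s_1,1]$ with $\bar J(0,s)\le L\eta/p'$. Run Algorithm 3.1 with this $s$. Apply (2.4) to $P_i,Q_i$, use (3.1), and average over $i$. The result is
$$R_\Psi\le(1+\theta)\mathbb ER_\Phi(X)+\frac2\theta\bar J(0,s),$$
which implies (4.5). $\square$

The right side of (4.5) is affine in the law of the image. This lets us dispense with that law.

**Theorem 4.2.** *Let $\mathcal X$ be finite, and fix $\Phi,\Delta,w,\ell$ and $\theta$. There is a single denoiser $\Psi$ such that, for every deterministic image $x\in\mathcal X^n$ and every noise law satisfying (S),*
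$$R_\Psi\le(1+\theta)R_\Phi(x)+\frac C\theta\big(L^2t_\Phi(x)+L^4w^\beta\big). \tag{4.6}$$
*Here $C$ is the constant of Theorem 4.1.*

*Proof.* For a fixed image, (S) is a finite system of linear inequalities on the law of $\xi$. The admissible laws therefore form a polytope, which we may assume nonempty.

Consider the following finite game. One player picks a map $\Psi:\mathcal X^n\to\mathcal X^n$. The other picks an image and a vertex of the polytope. The first pays the left side of (4.6) minus the right side.

A mixed strategy of the second player defines a law of $(X,\xi)$ satisfying (S). By Theorem 4.1, the first player has a reply with expected payment at most zero. Von Neumann's minimax theorem gives one randomized $\Psi$ that achieves this against every image and every vertex. By linearity it does so against every admissible noise law. $\square$

For example, take $q$ gray values, uniform noise, $\Delta=0$ and the Hamming loss. Condition (S) holds for every $w\in[1/q,1/2]$, so for small $t$ we may use $w=\max\{1/q,t\}$ in Theorem 4.1. Thus any sequence of codes with $q\to\infty$ and vanishing symbol error under erasures of rate $\rho'$ also has vanishing symbol error under random errors of rate $\rho$. No linearity or minimum distance is needed.

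Now let $\mathcal X=[0,1]$. Let $M_{\rm rv}$ be the least mean squared error per pixel for estimating $X$ from $g$. Let $M_{\rm in}\le1/4$ be the same quantity when pixels are missing independently at rate $\rho'$ and their positions are known.

**Theorem 4.3.** *Let the $\xi_i$ be independent of one another and of $X$, with densities at most $\kappa$. For every $n$ and every law of $X\in[0,1]^n$,*
$$M_{\rm rv}\le C(\rho,\rho',\kappa)\,M_{\rm in}^\gamma\log^4\frac1{M_{\rm in}},\qquad \gamma=\frac\beta{2+\beta}=\min\Big\{\frac13,\frac{\rho'-\rho}{2-\rho-\rho'}\Big\}.$$
*The right side is read as zero when $M_{\rm in}=0$.*

*Proof.* Let $\Phi$ be the conditional mean and $\ell$ the squared error. Then $\mathbb ER_\Phi(X)=M_{\rm in}/\rho'$. For $\Delta>0$, Chebyshev's inequality gives $t\le M_{\rm in}/(\rho'\Delta^2)$, and (S) holds with $w=4\kappa\Delta$.

If $M_{\rm in}>0$, apply (4.5) with $\theta=1$ and $\Delta=M_{\rm in}^{1/(2+\beta)}$. Should this make $w>1/2$, then $M_{\rm in}$ is bounded below and the claim is trivial. If $M_{\rm in}=0$, let $\Delta\downarrow0$. $\square$

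## 5. Examples

### 5.1. Limits of the reduction

The two terms in the formula for $\gamma$ come from two different obstructions.

**Theorem 5.1.** *Let the noise values be independent and uniform on $[0,1]$. For every $0<\rho<\rho'<1$ and every $\gamma'>\gamma$, there is a sequence of image laws with*
$$M_{\rm in}\to0,\qquad M_{\rm rv}/M_{\rm in}^{\gamma'}\to\infty.$$
*In particular, $\beta$ cannot be increased in (4.5), whatever the powers of $L$.*

*Proof.* The last claim follows from the first by the proof of Theorem 4.3. We give one construction for each term in $\gamma$.

*The exponent $1/3$.* For small $\varepsilon>0$ put
$$k=\frac2{p'}\log\frac1\varepsilon,\qquad m=\Big\lceil\frac{4k^2}{\rho\varepsilon}\Big\rceil.$$
The image has pixels $0,\dots,m$, and $X_0$ is uniform on $\{0,1\}$. If $X_0=0$, all other pixels vanish. If $X_0=1$, each of them is independently uniform on $(0,\varepsilon]$ with probability $k/m$, and zero otherwise.

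For inpainting, estimate $X_1,\dots,X_m$ by zero. Estimate $X_0$ by one if a nonzero value is seen, and by zero otherwise. The total squared error is at most $k\varepsilon^2+e^{-p'k}=(k+1)\varepsilon^2$. Hence $M_{\rm in}\le\varepsilon^{3+o(1)}$.

For $j\ge1$, the $\chi^2$-divergence of the law of $g_j$ under $X_0=1$ from its law under $X_0=0$ equals
$$\frac{pk^2}{m^2}+\frac{p^2k^2}{\rho\varepsilon m^2}\le\frac1{2m}.$$
The two laws of $(g_1,\dots,g_m)$ thus have $\chi^2$-divergence at most $e^{1/2}-1<1$, and total variation distance at most $1/2$. When pixel $0$ is corrupted, any estimate of it is therefore off by at least $1/2$ with probability at least $1/4$. Hence
$$M_{\rm rv}\ge\frac{\rho}{16(m+1)}=\varepsilon^{1+o(1)}.$$

*The exponent $(p-p')/(p+p')$.* Fix $\mu>(p-p')/p'$, and choose $r$ with $p<r<p'(1+\mu)$. For a large integer $q$ put $\tau=q^{-\mu}$. A random symbol equals $0$ with probability $1-\tau$, and is otherwise uniform on $\{1,\dots,q\}$.

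Draw a codebook $\mathcal C$ of $\lceil e^{nr\tau\log q}\rceil$ words, each consisting of $n$ independent symbols. Pick a word with a uniform index $V$. To form $X$, replace symbol $0$ by the gray value $0$. Replace symbol $j\ge1$ by an independent uniform point of the $j$th of $q$ equal subintervals of $[1/2,1]$. Put $Z_i=\mathbf 1\{X_i\ne0\}$.

We compare three channels acting on one symbol.

- The erasure channel has mutual information at least $p'\tau\log(q/\tau)=p'(1+\mu)\tau\log q$.
- The channel with output $(g_i,Z_i)$ has mutual information at least $\tau\log(1/\tau)+\tau(p\log q-\log2)$. Here we use that revealing $b_i$ adds at most $\log2$.
- The channel with output $g_i$ has mutual information at most the average relative entropy from the output law of symbol $0$. This average is
$$\tau\Big(p+\frac\rho{2q}\Big)\log\Big(1+\frac{2qp}\rho\Big)=p\tau\log q+O(\tau).$$

For large $q$, the first two informations exceed the rate $r\tau\log q$. Shannon's random coding theorem [7] says that, at a rate below the mutual information, the decoding error averaged over codebooks tends to zero as $n\to\infty$. By Fano's inequality, $H(V\mid g,Z,\mathcal C)=o(n)$. Therefore
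$$H(Z\mid g,\mathcal C)\ge H(V\mid g,\mathcal C)-o(n)\ge n\big((r-p)\tau\log q-O(\tau)\big)-o(n).$$

Let $\bar M$ be the average of $M_{\rm rv}$ over codebooks. Thresholding the conditional mean at $1/4$ misclassifies on average a fraction at most $16\bar M$ of the $Z_i$. With $h$ the binary entropy function, this gives
$$H(Z\mid g,\mathcal C)\le n\,h(\min\{16\bar M,1/2\}).$$
Since $h(z)\le z\log(e/z)$ and $\log(1/\tau)=\mu\log q$, we get $\bar M\ge c\tau$ for large $q$ and then large $n$. The constant $c>0$ does not depend on $q$.

With probability tending to one, the codebook has erasure decoding error at most $\tau/(2q^2)$, and its words have on average at most $2\tau n$ nonzero symbols. For such a codebook,
$$M_{\rm in}\le\frac\tau{2q^2}+\frac{2\tau}{(2q)^2}=q^{-(2+\mu)}.$$
Since $M_{\rm rv}\le1$ always, one of these codebooks has $M_{\rm rv}\ge cq^{-\mu}/2$. Finally, $\mu/(2+\mu)$ tends to $(p-p')/(p+p')$ as $\mu\downarrow(p-p')/p'$. $\square$

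**Remark 5.1.** No reduction that uses $\Phi$ only as a black box can be efficient in general. Take $q\ge2$ gray values, uniform noise and $\Delta=0$. For an image $x$, let $\Phi^x(S,z)$ return $x$ if $|S|\ge p'n/2$ and $z=x_S$, and a fixed image otherwise. Then $t_{\Phi^x}(x)\to0$ as $n\to\infty$.

Let $x$ be uniformly random. Given $g$, its pixels are independent, and no value has probability above $p+\rho/q$. A run with $T$ queries therefore agrees with the run against the constant rule, except with probability at most $T(p+\rho/q)^{p'n/2}$. With subexponentially many queries, the expected fraction of wrong pixels is at least $\rho(1-1/q)-o(1)$.

### 5.2. Stationary images

Let $u$ be a real stationary random field on $\mathbb Z^2$. Let the clean set $\Lambda$ contain each pixel independently with probability $1-\rho$, independently of $u$. Form $g$ by replacing the other pixels with independent samples from a law $\nu$. The critical level for inpainting is
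$$\rho_c(u)=\sup\{\rho\in[0,1):\ u\text{ is almost surely a measurable function of }(\Lambda,u|_\Lambda)\}.$$

**Theorem 5.2.** *Let $\nu$ have no atoms. If $\rho<\rho_c(u)$, then $u$ is almost surely a measurable function of $g$. If $\rho>\rho_c(u)$, it is not.*

*Proof.* One can simulate $g$ from $(\Lambda,u|_\Lambda)$ with independent noise values. This proves the second claim.

For the first, we may assume $\rho>0$. Choose $\rho'>\rho$ at which inpainting is exact. Conditioning on the origin being missing shows that $u(0)$ is a function of the other inpainting data. It is therefore a limit in probability of rules that use finite windows.

For $\Delta>0$, let $w$ be the supremum of the $\nu$-masses of intervals of length $4\Delta$. Since $\nu$ has no atoms, $w\to0$ as $\Delta\downarrow0$. Choose a finite-window rule that errs by more than $\Delta$ with probability at most $w/2$. Apply its translates in a square so large that the window fits at all but a fraction $w/2$ of the pixels. This gives $t\le w$.

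Use Theorem 4.1 with $\theta=1$ and the loss $\mathbf 1\{|y-z|>\Delta\}$. Some pixel is then estimated from $g$ to within $\Delta$, except with probability
$$2w+C(L^2w+L^4w^\beta).$$
We may fix the auxiliary randomness without increasing this probability. By stationarity, the same holds for every pixel. Letting $\Delta\downarrow0$ shows that each $u(z)$ is a limit in probability of functions of $g$. $\square$

For textures, the critical level can be read from the data-driven tight frame model. Normalize the torus $\mathbb T^2$ to have measure one.

**Theorem 5.3.** *Let $u$ be a centered stationary field with bounded spectral density $f$, and put $\sigma=|\{f>0\}|$. Let $\nu$ have no atoms. Then $g$ determines $u$ whenever $\rho<1-\sigma$. If $u$ is Gaussian, then $g$ does not determine $u$ for $\rho>1-\sigma$, and*
$$\rho_c(u)=1-\sigma=1-\operatorname{sp}(u).$$

*Proof.* By Lemma A.1, linear inpainting is exact when $1-\rho>\sigma$, and is not exact when $1-\rho<\sigma$. For a Gaussian field, linear prediction is optimal. Theorem 5.2 now gives every claim except $\operatorname{sp}(u)=\sigma$.

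Let $\Sigma_m$ be the covariance of a patch. Put $\psi_\lambda(v)=\mathbb E\min\{vZ^2,\lambda\}$, where $Z$ is standard normal. For a matrix $D$ with columns $d_j$, the expectation in (2.1) equals $\sum_j\psi_\lambda(d_j^{\rm T}\Sigma_md_j)$. Since $\psi_\lambda$ is concave, this sum is at least $\operatorname{tr}\psi_\lambda(\Sigma_m)$, with equality for an eigenbasis.

Szegő's theorem for two-level Toeplitz matrices with bounded symbol [23] states that $m^{-2}\operatorname{tr}\psi(\Sigma_m)\to\int\psi(f)$ for every continuous $\psi$. Finally, $\lambda^{-1}\int\psi_\lambda(f)\to\sigma$ by dominated convergence. $\square$

**Remark 5.2.** Suppose that $u$ is ergodic and that $\rho<1$ and $\nu$ are known. For bounded functions $\varphi_z$ indexed by finitely many distinct pixels,
$$\mathbb E\prod_z\frac{\varphi_z(g(z))-\rho\int\varphi_z\,d\nu}{1-\rho}=\mathbb E\prod_z\varphi_z(u(z)).$$
By the ergodic theorem, one infinite noisy image determines the law of $u$, and hence its optimal frames. In this limit the frame remains learnable at every noise level. Above $\rho_c(u)$, exact recovery fails because too few clean pixels remain.

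## 6. Conclusion

For independent impulses with well-spread values, any accurate inpainting rule yields a denoiser at every lower noise level. We found the optimal exponent relating the two mean squared errors, and showed that the critical levels for exact recovery of a stationary image coincide. For Gaussian textures with bounded spectral density, the sparsity of the best data-driven tight frame determines this level.

The constants and logarithmic factors have not been optimized, and the bounds are informative only at high accuracy. Remark 5.1 shows that an efficient reduction must use the structure of the image model. We do not know whether tight frame models admit one up to the critical level.

## A. An Auxiliary Sampling Lemma

Theorem 5.3 uses the following statement at Landau's rate [12]. Related questions are studied in [8] for random exponentials and in [22] for Toeplitz matrices under erasures. The use of an integer determinant to control small singular values is borrowed from Lück [13].

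**Lemma A.1.** *Let $u$ and $\sigma$ be as in Theorem 5.3, and let $\Lambda$ be a Bernoulli subset of $\mathbb Z^2$ of density $p$. If $p>\sigma$, then almost surely every $u(z)$ lies in the closed span of $\{u(y):y\in\Lambda\}$. If $p<\sigma$, this fails with positive probability.*

*Proof.* We use the von Neumann dimension [10, 14]. Suppose that a closed subspace $V(\Lambda)\subset\ell^2(\mathbb Z^2)$ depends measurably on $\Lambda$ and is translated when $\Lambda$ is. Put $\dim V=\mathbb E\|P_V\delta_0\|^2$. This dimension is monotone, and vanishes only if $V=0$ almost surely. For every bounded convolution operator $T$,
$$\dim V=\dim(V\cap\ker T)+\dim\overline{TV}. \tag{A.1}$$

Let $E=\{f>0\}$. Let $W_E$ be the space of sequences with spectrum in $E$, and let $V_E$ consist of those that vanish on $\Lambda$. Then $\dim W_E=\sigma$ and $\dim\ell^2(\Lambda)=p$.

Let $T$ have symbol $\sqrt f$. The map $u(z)\mapsto T\delta_z$ is an isometry, and the vectors $T\delta_z$ span $W_E$. By (A.1), those with $z\in\Lambda$ span a space of dimension at most $p$. This proves the second claim.

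A vector $v\in W_E$ is orthogonal to that span exactly when $Tv\in V_E$, and $T$ is injective on $W_E$. Also, applying (A.1) to the projection onto $W_{E\setminus K}$ gives $\dim V_E\le\dim V_K+|E\setminus K|$ for $K\subset E$. It thus suffices to prove $\dim V_K=0$ for compact $K$ with $|K|<p$.

*Step 1: a finite estimate.* Let $N$ be prime, $\zeta=e^{2\pi i/N}$, and $S\subset\mathbb Z_N$ with $|S|=k$. Put $v_j=N^{-1/2}(\zeta^{js})_{s\in S}$. For a uniformly random ordering $j_1,\dots,j_N$ of $\mathbb Z_N$, let $d_l\le1$ be the distance from $v_{j_{l+1}}$ to the span of $v_{j_1},\dots,v_{j_l}$. Then
$$\prod_{l=0}^{k-1}d_l=N^{-k/2}\,\big|\det(\zeta^{j_is})_{i\le k,\,s\in S}\big|.$$

Chebotarev's theorem says that every minor of the Fourier matrix of prime order is nonzero [21]. The determinant above is therefore a nonzero algebraic integer, so the product of its Galois conjugates has modulus at least one [16]. These conjugates arise by multiplying all $j_i$ by a unit of $\mathbb Z_N$, which preserves the law of the ordering. Hence $\mathbb E\log|\det|\ge0$. Since $\mathbb E\log(1/d_l)$ is nonnegative and nondecreasing in $l$,
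$$\mathbb E\log\frac1{d_l}\le\frac{k\log N}{2(k-l)}. \tag{A.2}$$

By translation invariance, $1/d_l$ has the law of the least norm $\|c\|_2$ for which
$$h(j)=N^{-1/2}\sum_{s\in S}c_s\zeta^{js}$$
equals one at $0$ and vanishes on a uniform $l$-subset of $\mathbb Z_N\setminus\{0\}$.

*Step 2: passage to $\mathbb Z^2$.* Choose $r,\varepsilon>0$ such that the closed $r$-neighborhood $K_r$ has measure less than $p-2\varepsilon$. For large $M$, take a prime $N\in[M^2,2M^2]$. The map $\pi(z)=z_1+Mz_2\bmod N$ is injective on the box $|z_1|,|z_2|<M/2$.

The points $\omega_s=(s/N,sM/N)$ equidistribute in $\mathbb T^2$ by Weyl's criterion, because $\pi(z)\ne0$ for fixed $z\ne0$ and large $M$. Thus $S=\{s:\omega_s\notin K_r\}$ has at least $(1-p+2\varepsilon)N$ elements for large $M$.

Transfer $\Lambda$ from the box to $\mathbb Z_N$ by $\pi$, and complete it independently to a Bernoulli set $\Lambda_N$. With probability tending to one, its complement has at most $(1-p+\varepsilon)N$ elements. Fix $\eta>0$. By (A.2) and Markov's inequality, with probability at least $1-\eta-o(1)$ there is an $h$ as above with
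$$h(0)=1,\qquad \operatorname{supp}h\subset\Lambda_N\cup\{0\},\qquad \|c\|_2\le N^{1/(2\varepsilon\eta)}.$$

Take a smooth $\chi$ supported in $(-1/2,1/2)^2$ with $\chi(0)=1$, and put $h_M(z)=\chi(z/M)h(\pi(z))$. This sequence is supported in $\Lambda\cup\{0\}$ and equals one at $0$. For $\omega\in K$,
$$|\hat h_M(\omega)|\le\|c\|_2\max_{s\in S}\Big|\sum_z\chi(z/M)e^{-2\pi iz\cdot(\omega-\omega_s)}\Big|.$$
Each $\omega_s$ with $s\in S$ is at distance at least $r$ from $\omega$. By Poisson summation, the inner sum decays faster than every power of $M$. Hence $\sup_K|\hat h_M|\to0$.

Every $v\in V_K$ satisfies $|v(0)|=|\langle v,h_M\rangle|\le\|v\|_2\sup_K|\hat h_M|$. Letting $M\to\infty$ gives $\dim V_K\le\eta$, and $\eta$ was arbitrary. $\square$
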